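# Local Nash Equilibria in GANs Require Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative adversarial network (GAN) is called realizable if some generator reproduces the data distribution. Farnia and Ozdaglar showed that a non-realizable GAN can lack Nash equilibria, using isotropic Gaussian data and a linear generator. We prove that this is the rule when the latent vector is Gaussian. Consider generator networks of any depth, width and latent dimension, with or without norm bounds on their weights. For $f$-GANs with unconstrained real-valued discriminators, and for Wasserstein GANs of every order $p>1$, a *local* Nash equilibrium exists if and only if the problem is realizable, whatever the data distribution. The same holds for the first-order Wasserstein GAN in every dimension if the data distribution has a density, full support or finite support, and an example shows that some condition is needed. For an arbitrary discriminator class, we prove that at a local equilibrium almost all generated samples receive the same score, and we bound from below the generator's gain when they do not. Finally, among latent distributions with a positive density and finite variance, only the Gaussian ones make the equivalence hold.

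## 1 Introduction

A GAN [1] learns the distribution $P$ of a random vector $\mathbf X\in\mathbb R^d$ through a game. A generator $G$ transforms a latent vector $\mathbf Z\sim\mathcal N(\mathbf 0,I_k)$, and a discriminator $D$ tries to tell $G(\mathbf Z)$ from $\mathbf X$. The standard objectives have the form

$$\min_{G\in\mathcal G}\ \max_{D\in\mathcal D}\ V(G,D),\qquad V(G,D)=\mathbb E[D(\mathbf X)]-\mathbb E[S_D(G(\mathbf Z))],\tag{1.1}$$

where the function $S_D$, which we call the *score*, is determined by $D$.

If some generator has output distribution $P$, the game has a Nash equilibrium. Farnia and Ozdaglar [2, Theorem 1] proved that otherwise it may have none. They take $P=\mathcal N(\mathbf 0,\sigma^2I)$ with $\sigma>1$, and $G(\mathbf z)=\mathbf W\mathbf z+\mathbf u$ with $\sigma_{\max}(\mathbf W)\le1$. They also give a non-realizable game that does have an equilibrium [2, Remark 1]. Both arguments analyze the optimal discriminator between two Gaussian distributions. They leave open which behavior occurs for deep generators and general data, where experiments indicate that training ends away from local equilibria [2, 3, 4].

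We answer this question. Under the hypotheses of Theorem 1:

> *At every local Nash equilibrium, the generator reproduces the data distribution exactly.*

The two theorems compare as follows.

| | Theorem 1 of [2] | Theorem 1 below |
|---|---|---|
| Generator | linear, $\sigma_{\max}(\mathbf W)\le1$ | any depth, norm bounds optional |
| $f$-GAN | Gaussian data, $k=d$, $t^2f''(t)$ non-decreasing | any data, any $k,d$, any differentiable strictly convex $f$ |
| Wasserstein, $p>1$ | Gaussian data, $p=2$ | any data with a $p$-th moment, any $p>1$ |
| Wasserstein, $p=1$ | Gaussian data, $k=d=1$ | any $k,d$; data with a density, full support or finite support |
| Conclusion | non-existence in an example | necessary and sufficient condition for a local equilibrium |

The proof rests on one observation. By adjusting its first layer, a generator can shrink and shift its Gaussian input, and the expected score solves a heat equation in these two variables. The maximum principle then forces the score to be constant on the generated samples (Theorem 2). This step assumes nothing about the discriminator, so it also applies to neural discriminators. Theorem 3 makes it quantitative, and Theorem 4 shows that the Gaussian input is essential.

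## 2 Related Work

The closest result is Theorem 1 of [2]. Zhang [5] subsequently proved existence and non-existence results for finite-sample moment-matching GANs, again with linear generators and Gaussian data. Berard et al. [3] and Sidheekh et al. [4] found numerically that trained deep generators sit at saddle points of their own loss. Other work replaces pure Nash equilibria by mixed [6], local minimax [7] or proximal [2] ones.

No et al. [8] prove that a Wasserstein GAN with an infinitely wide two-layer generator has no spurious stationary points, using a universal approximation property. We need no expressiveness and use only $k+d+1$ directions in parameter space. The stability analyses [9, 10] assume an equilibrium at which the distributions agree and the discriminator is constant on their support. Our results show that, in our setting, local Nash equilibria must have this form.

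Several of our tools come from elsewhere. Wang, Herbert and Gao [11] used the heat equation and its strong maximum principle to exclude strict local maxima for Gaussian policies in reinforcement learning. Theorem 2(i) applies the same principle in latent space, with the classical Brownian proof [12]. Lemma 1 is the completeness of the Gaussian location family. The exponent in Theorem 3 is a frequency of the kind used in parabolic unique continuation [13], and Theorem 4 reduces to Stein's characterization of the normal distribution [14].

## 3 An Initial Calculation on Equilibrium in GANs

This section is motivation only. Let $G(z)=wz+u$ on the real line, with $w>0$, and fix a smooth score $S$ with bounded derivatives. The generator maximizes $F(w,u)=\mathbb E[S(wZ+u)]$. Gaussian integration by parts gives

$$\partial_wF=w\,\partial_u^2F.$$

At a local maximum we have $\partial_u^2F\le0$. If the generator is allowed to decrease $w$, we also have $\partial_wF\ge0$. Both derivatives must then vanish, whatever $S$ is.

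Under the reversed constraint $w\ge1$, the second condition becomes $\partial_wF\le0$ at $w=1$, and the conflict disappears. This is the constraint under which [2, Remark 1] finds an equilibrium.

## 4 Review of GAN Formulations

All functions are Borel, and $\|\cdot\|$ is the Euclidean norm. The generators are $G_\theta$, with $\theta$ in a topological space $\Theta$, and $Q_\theta$ is the distribution of $G_\theta(\mathbf Z)$.

### 4.1 Vanilla GAN & $f$-GAN

Let $f:\mathbb R\to(-\infty,\infty]$ be closed and convex with $f(1)=0$. Assume that $f$ is finite, differentiable and strictly convex on $(0,\infty)$. The $f$-GAN [15] has score $S_D=f^*\circ D$, where $f^*$ is the convex conjugate and $f^*(-\infty)$ is understood as a limit.

The class $\mathcal D$ consists of all $P$-integrable functions with values in a fixed interval $J\subseteq[-\infty,\infty)$ that contains $f'((0,\infty))$. We say the range is *open* if $J$ has no largest element, and *closed* otherwise. The unconstrained discriminator of [2] corresponds to $J=\mathbb R$.

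The vanilla objective $\mathbb E\log C(\mathbf X)+\mathbb E\log(1-C(G(\mathbf Z)))$ is, up to a constant, the case $f(t)=t\log t-(t+1)\log\frac{t+1}2$ with $D=\log 2C$. Classifiers $C$ with values in $(0,1)$ give an open range. Values in $[0,1]$ give a closed range, in which an optimal classifier exists even for mutually singular distributions.

### 4.2 Wasserstein GANs

For $p\ge1$, let $c(\mathbf x,\mathbf y)=\|\mathbf x-\mathbf y\|^p/p$, and let $W_c$ be the corresponding optimal transport cost. In these games, $P$ and all $Q_\theta$ are assumed to have finite $p$-th moments.

For $p=1$, the WGAN [16] has $S_D=D$, with $D$ ranging over the 1-Lipschitz functions. For $p>1$, the W$p$GAN has $D$ ranging over the real-valued $P$-integrable functions, and

$$S_D(\mathbf y)=D^c(\mathbf y)=\sup_{\mathbf x}\ D(\mathbf x)-c(\mathbf x,\mathbf y).$$

In both cases an optimal coupling exists, and Kantorovich duality [17, Theorems 4.1 and 5.10] states that

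$$\sup_{D\in\mathcal D}V(G_\theta,D)=W_c(P,Q_\theta).\tag{4.1}$$

### 4.3 Generators

Write $G_\theta=\varphi\circ H_\theta$. The output activation $\varphi$ is a fixed 1-Lipschitz $C^1$ diffeomorphism from $\mathbb R^d$ onto an open set $\Omega$, such as the identity or the coordinatewise $\tanh$. For $G=\varphi\circ H$, define

$$G^{\rho,\mathbf v,\mathbf u}(\mathbf z)=\varphi\Big(H\big(\sqrt{1-\rho^2}\,\mathbf z+\mathbf v\big)+\mathbf u\Big).$$

We call this map a *$\delta$-deviation* of $G$ if $0\le\rho\le\delta$, $\|\mathbf v\|\le\delta$ and $\|\mathbf u\|\le\delta$.

**Assumption 1.** For every $\theta$ and every neighborhood $U$ of $\theta$, there is $\delta\in(0,1)$ such that each $\delta$-deviation of $G_\theta$ equals $G_{\theta'}$ for some $\theta'\in U$.

The assumption holds for $H_\theta(\mathbf z)=\Psi(\mathbf W\mathbf z+\mathbf b)+\mathbf b'$ with free biases $\mathbf b,\mathbf b'$. Indeed, the deviation is the parameter change

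$$(\mathbf W,\mathbf b,\mathbf b')\mapsto\big(\sqrt{1-\rho^2}\,\mathbf W,\ \mathbf b+\mathbf W\mathbf v,\ \mathbf b'+\mathbf u\big).$$

Here $\Psi$ may be any network, with any constraints on its parameters. The matrix $\mathbf W$ may be free or subject to an upper bound in any norm. A constraint that fixes its norm exactly is not covered.

## 5 Existence of Local Nash Equilibria in GANs

**Definition 1.** A pair $(\theta,D)$ is a *local Nash equilibrium* if:

- both expectations in $V(G_\theta,D)$ are finite;
- $D$ maximizes $V(G_\theta,\cdot)$ over $\mathcal D$;
- $V(G_{\theta'},D)\ge V(G_\theta,D)$ for all $\theta'$ near $\theta$ for which the left side is defined.

It is a *Nash equilibrium* if the last condition holds on all of $\Theta$.

Requiring global optimality from $D$ loses nothing. The objective is concave in real-valued $D$, and in $C$ for the vanilla GAN. Hence a discriminator that is locally optimal along each line segment is globally optimal.

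**Theorem 1.** *Let $\mathbf Z\sim\mathcal N(\mathbf 0,I_k)$, let $k$ and $d$ be arbitrary, and suppose Assumption 1 holds. Consider any of the following games:*

- *(a) an $f$-GAN with open range, for any $P$;*
- *(b) an $f$-GAN with closed range, where $P$ is equivalent to Lebesgue measure on $\Omega$;*
- *(c) the W$p$GAN with $p>1$, for any $P$;*
- *(d) the WGAN, where $P$ has a density, or $P$ has support $\mathbb R^d$, or $P$ has finite support and the generators are continuous.*

*Then every local Nash equilibrium $(\theta,D)$ satisfies $Q_\theta=P$. Consequently, the existence of a local Nash equilibrium, the existence of a Nash equilibrium, and realizability are equivalent.*

*Proof.* See Appendix A.2. ∎

In particular, apart from case (b), the theorem covers training on an empirical distribution.

**Remark 1.** The proof of (c) uses the discriminator class only through (4.1). It therefore applies to $c$-concave discriminators. It also applies to quadratic discriminators when the data are Gaussian and the generator is linear with the constraint of [2]; there the objective is concave in the quadratic's coefficients. The example of [2] is non-realizable and satisfies Assumption 1, so all three parts of [2, Theorem 1] follow. (The proof in [2] also takes $f$ strictly convex.)

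**Remark 2.** The difficulty lies in the word *local*. As observed in [18], a generator's global best response is to put all its mass where the score is largest. If all constant generators are available, a global equilibrium thus has $S_D\le\mathbb E[S_D(G(\mathbf Z))]$ everywhere. Since $D\le S_D$, its value is at most zero, which forces $Q_\theta=P$. This argument uses a large move of the parameters, and Section 7 shows that its local analogue can fail.

## 6 Local Equilibria with Arbitrary Discriminators

The next two theorems use only the generator's optimality. They hold for every score $S$, including those that come from neural discriminators, gradient-penalty training and the non-saturating generator loss.

Put $\mathbf Y=G(\mathbf Z)$. Call an integrable random vector $\boldsymbol\xi$, defined jointly with $\mathbf Z$, a *lower slope* of $S$ at $\mathbf Y$ if there is an integrable $M\ge0$ such that, almost surely,

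$$\begin{aligned}
S(\mathbf Y+\mathbf w)-S(\mathbf Y)&\ge\langle\boldsymbol\xi,\mathbf w\rangle-o(\|\mathbf w\|)&&\text{as }\mathbf w\to\mathbf 0,\\
S(\mathbf Y+\mathbf w)-S(\mathbf Y)&\ge-M\|\mathbf w\|&&\text{for all }\|\mathbf w\|\le1.
\end{aligned}$$

We do not require $\boldsymbol\xi$ to be a function of $\mathbf Z$.

**Theorem 2.** *Let $S:\mathbb R^d\to[-\infty,\infty]$ and $G=\varphi\circ H$, and let $S(G(\mathbf Z))$ be integrable with mean $\kappa$. Suppose that, for some $\delta\in(0,1)$, no $\delta$-deviation of $G$ has expected score greater than $\kappa$. Then:*

- *(i) $S(G(\mathbf Z))=\kappa$ almost surely. This needs only the deviations with $\mathbf u=\mathbf 0$.*
- *(ii) Every lower slope of $S$ at $G(\mathbf Z)$ is almost surely zero. In particular, $\nabla S(G(\mathbf Z))=\mathbf 0$ almost surely if $S$ is Lipschitz and differentiable.*

*Proof.* See Appendix A.1. ∎

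Under Assumption 1, a trained pair whose generated samples have scores of positive variance is therefore never a local Nash equilibrium. This agrees with the experiments in [2, 3, 4]. With a restricted discriminator class one cannot also conclude $Q_\theta=P$, since the class may fail to distinguish the two distributions.

The next result says how much the generator can gain.

**Theorem 3.** *Suppose $h=S\circ G$ and its weak gradient are square-integrable under $\mathcal N(\mathbf 0,I_k)$, and $\sigma^2=\operatorname{Var}h(\mathbf Z)>0$. Let $N=\mathbb E\|\nabla h(\mathbf Z)\|^2/\sigma^2$. For every $\delta\in(0,1)$, some $\delta$-deviation with $\mathbf u=\mathbf 0$ raises the expected score by at least*

$$\frac\sigma4\left(\frac{\delta}{3\sqrt k+10\sqrt N}\right)^{N}.$$

*For each integer $N\ge1$, the exponent of $\delta$ is optimal for these deviations.*

*Proof.* See Appendix A.3. ∎

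The gain can be very small when $N$ is large, so these results do not exclude approximate local equilibria.

## 7 Sharpness of the Assumptions

We first show that the equivalence in Theorem 1 characterizes Gaussian latent vectors.

**Theorem 4.** *Let $\mathbf Z\in\mathbb R^d$ have a positive density and a finite second moment. Take the generators $G_{a,\mathbf u}(\mathbf z)=a\mathbf z+\mathbf u$, with $0\le a\le1$ and $\mathbf u\in\mathbb R^d$. Fix an $f$-GAN or the W2GAN. There is a non-realizable $P$ with a positive density for which the game has a local Nash equilibrium if and only if $\mathbf Z$ is not Gaussian.*

*Proof.* See Appendix A.4. ∎

For Gaussian latents, [2, Remark 1] shows that the freedom to shrink the input cannot be dropped from Assumption 1. The next proposition shows that the conditions on $P$ in (b) and (d) cannot simply be removed, and neither can the output bias.

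**Proposition 1.** *Let $Z\sim\mathcal N(0,1)$. Non-realizable games with a local Nash equilibrium exist in each of these settings:*

- *(i) the WGAN in $\mathbb R^2$, with linear generators satisfying Assumption 1;*
- *(ii) the closed-range vanilla GAN in $\mathbb R$, with linear generators satisfying Assumption 1;*
- *(iii) the W2GAN in $\mathbb R^2$, with linear generators that allow all deviations with $\mathbf u=\mathbf 0$.*

*Proof.* See Appendix A.5. ∎

## Appendix A: Proofs

Let $\gamma$ denote the standard Gaussian measure. We prove Theorem 2 first, because Theorem 1 depends on it.

### A.1 Proof of Theorem 2

For $0<a<1$, the density of $a\mathbf Z+\mathbf v$ with respect to $\gamma$ is

$$\omega_{a,\mathbf v}(\mathbf z)=a^{-k}\exp\Big(\frac{\|\mathbf z\|^2}{2}-\frac{\|\mathbf z-\mathbf v\|^2}{2a^2}\Big).$$

It is positive and bounded in $\mathbf z$. Hence $\mathbb E[g(a\mathbf Z+\mathbf v)]$ is finite for every $g\in L^1(\gamma)$.

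**Lemma 1.** *Let $g\in L^1(\gamma)$ and $0<a<1$. If $\mathbb E[g(a\mathbf Z+\mathbf v)]=0$ for all $\mathbf v$ in a set of positive Lebesgue measure, then $g=0$ almost everywhere.*

*Proof.* Up to a positive factor, the expectation equals

$$L(\mathbf v)=\int g(\mathbf z)\,e^{-\|\mathbf z\|^2/2a^2}\,e^{\mathbf z^T\mathbf v/a^2}\,d\mathbf z.$$

For every $R$ we have $e^{-\|\mathbf z\|^2/2a^2+R\|\mathbf z\|}\le C_R\,e^{-\|\mathbf z\|^2/2}$, so $L$ is entire on $\mathbb C^k$. It vanishes on a subset of $\mathbb R^k$ of positive measure, and therefore vanishes identically. Taking $\mathbf v$ imaginary shows that the integrable function $g(\mathbf z)e^{-\|\mathbf z\|^2/2a^2}$ has zero Fourier transform. ∎

**Proof of (i).** Let $h=S\circ G$, and put $F(t,\mathbf v)=\mathbb E[h(\sqrt{1-t}\,\mathbf Z+\mathbf v)]$ for $0<t<1$. By hypothesis,

$$F(t,\mathbf v)\le\kappa\qquad\text{for }0<t\le\delta^2,\ \|\mathbf v\|\le\delta.\tag{A.1}$$

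Let $\mathbf B$ be a standard Brownian motion in $\mathbb R^k$ started at the origin, and set

$$\tau=\min\big\{\delta^2,\ \inf\{t:\|\mathbf B_t\|=\delta\}\big\}.$$

Almost surely $0<\tau\le\delta^2$ and $\|\mathbf B_\tau\|\le\delta$. The strong Markov property, applied to the positive and negative parts of $h$, gives

$$\mathbb E[F(\tau,\mathbf B_\tau)]=\mathbb E[h(\mathbf B_1)]=\kappa.$$

Together with (A.1), this forces $F(\tau,\mathbf B_\tau)=\kappa$ almost surely.

The event $\{\tau=\delta^2\}$ has positive probability, and $\mathbf B_{\delta^2}$ has a density. Hence $F(\delta^2,\cdot)=\kappa$ on a set of positive Lebesgue measure. Lemma 1, applied to $h-\kappa$, proves (i).

**Proof of (ii).** By (i), shrinking and shifting the input costs the generator nothing. We combine these moves with a shift of the output.

Let $\boldsymbol\xi$ be a lower slope, and put $\boldsymbol\zeta=\varphi'(H(\mathbf Z))^T\boldsymbol\xi$, where $\varphi'$ is the Jacobian matrix. This vector is integrable because $\varphi$ is 1-Lipschitz. Fix a unit vector $\mathbf e$ and define

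$$\Delta_n(\mathbf z)=n\big[S\big(\varphi(H(\mathbf z)+\mathbf e/n)\big)-\kappa\big],\qquad \ell(\mathbf z)=\liminf_{n\to\infty}\Delta_n(\mathbf z).$$

The vectors $\mathbf w_n=\varphi(H(\mathbf Z)+\mathbf e/n)-\mathbf Y$ satisfy $\|\mathbf w_n\|\le1/n$ and $n\mathbf w_n\to\varphi'(H(\mathbf Z))\mathbf e$. Since $S(\mathbf Y)=\kappa$, the definition of a lower slope gives, almost surely,

$$\Delta_n(\mathbf Z)\ge-M,\qquad \ell(\mathbf Z)\ge\langle\boldsymbol\zeta,\mathbf e\rangle.\tag{A.2}$$

Let $a=\sqrt{1-\delta^2}$, $\|\mathbf v\|\le\delta$ and $n\ge1/\delta$. By (A.2) and the boundedness of $\omega_{a,\mathbf v}$, the deviation $G^{\delta,\mathbf v,\mathbf e/n}$ has a well-defined expected score. The hypothesis therefore gives $\mathbb E[\omega_{a,\mathbf v}(\mathbf Z)\Delta_n(\mathbf Z)]\le0$. By Fatou's lemma,

$$\mathbb E\big[\omega_{a,\mathbf v}(\mathbf Z)\langle\boldsymbol\zeta,\mathbf e\rangle\big]\ \le\ \mathbb E\big[\omega_{a,\mathbf v}(\mathbf Z)\,\ell(\mathbf Z)\big]\ \le\ 0.\tag{A.3}$$

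The same argument for $-\mathbf e$ shows that the leftmost term is non-negative. Both inequalities in (A.3) are thus equalities.

The first equality, with (A.2), gives $\ell(\mathbf Z)=\langle\boldsymbol\zeta,\mathbf e\rangle$ almost surely. In particular, $\ell\in L^1(\gamma)$. The second says that $\mathbb E[\ell(a\mathbf Z+\mathbf v)]=0$ for all $\|\mathbf v\|\le\delta$, so $\ell=0$ almost everywhere by Lemma 1.

Letting $\mathbf e$ run over a basis gives $\boldsymbol\zeta=\mathbf 0$. Since $\varphi'$ is invertible, $\boldsymbol\xi=\mathbf 0$ almost surely. ∎

### A.2 Proof of Theorem 1

Realizability gives a Nash equilibrium by the standard argument [2, Proposition 1]. In all our games $D\le S_D$, so $V(G_\theta,\cdot)\le0$ when $Q_\theta=P$. The constant discriminator $f'(1)$, or $0$ in the Wasserstein games, has value zero against every generator. A Nash equilibrium is also a local one.

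It remains to consider a local Nash equilibrium $(\theta,D)$. Write $G=G_\theta$, $Q=Q_\theta$, $S=S_D$ and $\mathbf Y=G(\mathbf Z)$. By Assumption 1, the hypothesis of Theorem 2 holds for some $\delta$. In particular, $S(\mathbf Y)=\kappa$ almost surely.

**Proof for $f$-GANs with open range.** For $t>0$, put

$$\beta(t)=f^*(f'(t))=tf'(t)-f(t).$$

This function is continuous. It is strictly increasing, because $t_1<t_2$ implies $\beta(t_2)\ge t_1f'(t_2)-f(t_1)>\beta(t_1)$.

Let $g_P,g_Q$ be the densities of $P,Q$ with respect to $\mu=P+Q$, and let $A=\{g_Q=0\}$. The discriminator may replace $D$ by the constant $f'(t)$ on any Borel set. With the convention $0\cdot\infty=0$, optimality therefore gives, $\mu$-almost everywhere,

$$g_PD-g_QS\ \ge\ g_Pf'(t)-g_Q\beta(t).\tag{A.4}$$

This holds simultaneously for all rational $t>0$, and by continuity for all $t>0$.

Outside $A$, set $r=g_P/g_Q$. There $S=\kappa$ holds $\mu$-almost everywhere, and we have two cases.

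- Where $r>0$, taking $t=r$ in (A.4) gives $rD-f^*(D)\ge f(r)$. This is the equality case of the Fenchel–Young inequality. Hence $D=f'(r)$ and $\kappa=\beta(r)$.
- Where $r=0$, (A.4) gives $\kappa\le\beta(t)$ for all $t>0$. Hence $\kappa$ lies strictly below every value of $\beta$.

The number $\kappa$ thus determines $r$. So $r$ equals a constant $r_0$ almost everywhere outside $A$, and

$$P=r_0Q+P|_A.\tag{A.5}$$

For any real $s\in J$, replacing $D$ by $\max(D,s)$ on $A$ leaves the second term of $V$ unchanged. Optimality then gives $D=\sup J$, $P$-almost everywhere on $A$. If the range is open, this forces $P(A)=0$, and (A.5) gives $P=Q$.

**Proof for $f$-GANs with closed range.** By (A.5), it again suffices to show $P(A)=0$. Pulling both distributions and the discriminator back by $\varphi$, we may assume that $\varphi$ is the identity and that $P$ is equivalent to Lebesgue measure on $\mathbb R^d$.

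Let $\bar s=\max J$. For all $t>0$ we have $\bar s>f'(t)$, and so $f^*(\bar s)\ge t\bar s-f(t)>\beta(t)$. The two cases above then give $f^*(\bar s)>\kappa$. Outside a Lebesgue-null set, therefore, $S>\kappa$ on $A$ and $S=\kappa$ off $A$.

By Fubini's theorem, for almost every $\mathbf u$ the point $\mathbf Y+\mathbf u$ almost surely avoids this null set. Since no $\delta$-deviation raises the expected score, $\Pr(\mathbf Y+\mathbf u\in A)=0$ for almost every $\|\mathbf u\|<\delta$. Integrating over $\mathbf u$ gives

$$\int_AQ\big(\{\mathbf y:\|\mathbf y-\mathbf x\|<\delta\}\big)\,d\mathbf x=0.$$

Let $K$ be the support of $Q$, and let $K_\delta$ be its open $\delta$-neighborhood. The integrand is positive on $K_\delta$, so $A\cap K_\delta$ is Lebesgue-null.

The open set $K_\delta\setminus K$ is $Q$-null. It is therefore contained in $A$ up to a $\mu$-null set, which is also Lebesgue-null. Hence $K_\delta\setminus K$ has Lebesgue measure zero and must be empty. Thus $K$ is both open and closed, and $K=K_\delta=\mathbb R^d$. It follows that $A$ is Lebesgue-null, so $P(A)=0$.

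**Proof for W$p$GANs with $p>1$.** Draw $\mathbf X$ conditionally on $\mathbf Y$ so that $(\mathbf X,\mathbf Y)$ is an optimal coupling. We always have $D(\mathbf X)-S(\mathbf Y)\le c(\mathbf X,\mathbf Y)$. By (4.1) the two sides have the same expectation, so they agree almost surely. The definition of $D^c$ then gives, almost surely and for all $\mathbf w$,

$$S(\mathbf Y+\mathbf w)-S(\mathbf Y)\ \ge\ c(\mathbf X,\mathbf Y)-c(\mathbf X,\mathbf Y+\mathbf w).\tag{A.6}$$

The cost is continuously differentiable. Hence

$$\boldsymbol\xi=\|\mathbf X-\mathbf Y\|^{p-2}(\mathbf X-\mathbf Y),$$

read as zero when $\mathbf X=\mathbf Y$, is a lower slope with the integrable bound $M=(1+\|\mathbf X-\mathbf Y\|)^{p-1}$. Theorem 2(ii) gives $\mathbf X=\mathbf Y$ almost surely, so $P=Q$.

**Proof for the WGAN.** Take an optimal coupling as above. Now $S=D$, and $D(\mathbf X)-\kappa=\|\mathbf X-\mathbf Y\|$ almost surely. Since $D$ is 1-Lipschitz, (A.6) still holds, and we may always take $M=1$.

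Suppose first that $P$ has a density or full support. Define $\boldsymbol\xi=(\mathbf X-\mathbf Y)/\|\mathbf X-\mathbf Y\|$ on $\{\mathbf X\ne\mathbf Y\}$, and $\boldsymbol\xi=\mathbf 0$ otherwise. On $\{\mathbf X\ne\mathbf Y\}$, the lower slope inequality follows from (A.6). On $\{\mathbf X=\mathbf Y\}$ it holds for the following reasons.

- *$P$ has a density.* A Lipschitz function is differentiable, with zero gradient, at Lebesgue-almost every point of a given level set. Applying this to $\{D=\kappa\}$ gives $\nabla D(\mathbf Y)=\mathbf 0$ almost surely on $\{\mathbf X=\mathbf Y\}$.
- *$P$ has full support.* Since $D(\mathbf X)\ge\kappa$ almost surely, continuity gives $D\ge\kappa$ everywhere. So $\mathbf Y$ is almost surely a minimizer of $D$.

In both cases Theorem 2(ii) gives $\boldsymbol\xi=\mathbf 0$, so $P=Q$.

Finally, suppose $P$ has support $\{\mathbf x_1,\dots,\mathbf x_n\}$ and $G$ is continuous, and assume $P\ne Q$. The support $K$ of $Q$ is the closure of $G(\mathbb R^k)$, so it is connected. Put $r_i=D(\mathbf x_i)-\kappa\ge0$. The spheres $\{\mathbf y:\|\mathbf y-\mathbf x_i\|=r_i\}$ have a closed union of full $Q$-measure, so they cover $K$.

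Let $\Sigma$ be the union of those spheres with $r_i>0$. The set $K\cap\Sigma$ is closed, and it is non-empty because $\Pr(\mathbf X\ne\mathbf Y)>0$. The set $K\setminus\Sigma$ is finite, hence also closed. Connectedness gives $K\subseteq\Sigma$.

Let $\mathbf X'$ be the first $\mathbf x_i$ with $\|\mathbf Y-\mathbf x_i\|=r_i>0$. Then $D(\mathbf X')-D(\mathbf Y)=\|\mathbf X'-\mathbf Y\|$, so (A.6) holds with $\mathbf X'$ in place of $\mathbf X$. The unit vector $(\mathbf X'-\mathbf Y)/\|\mathbf X'-\mathbf Y\|$ is therefore a lower slope. This contradicts Theorem 2(ii). ∎

### A.3 Proof of Theorem 3

Write $\|\cdot\|_q$ for the $L^q(\gamma)$ norm, and let

$$T_\rho g(\mathbf w)=\mathbb E\big[g(\rho\mathbf w+\sqrt{1-\rho^2}\,\mathbf Z)\big].$$

We use three standard facts.

1. If $g=\sum_ng_n$ is the decomposition into Hermite components of degree $n$, then $T_\rho g=\sum_n\rho^ng_n$ and $\mathbb E\|\nabla g\|^2=\sum_nn\|g_n\|_2^2$ [19].
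2. Hypercontractivity: $\|T_{1/\sqrt3}\,g\|_4\le\|g\|_2$ [20].
3. Concentration: $\Pr(\|\mathbf Z\|>\sqrt k+s)\le e^{-s^2/2}$ for $s\ge0$ [21].

Subtract a constant so that $\mathbb E[h(\mathbf Z)]=0$. Fact 1 gives $N\ge1$. Put $A(\rho)=\|T_\rho h\|_2$. The function

$$s\mapsto\log A(e^s)=\tfrac12\log\sum_{n\ge1}e^{2ns}\|h_n\|_2^2$$

is convex on $(-\infty,0]$, with left derivative $N$ at $0$. Its slope is therefore at most $N$, which means

$$A(\rho')\le(\rho'/\rho)^NA(\rho)\qquad\text{for }0<\rho\le\rho'\le1.\tag{A.7}$$

Choose $R=\sqrt k+\sqrt{10N}$ and $\rho=\delta/R<1/\sqrt3$, and let $g=T_\rho h$. By (A.7) and Fact 2,

$$\|g\|_2\ge\rho^N\sigma,\qquad \|g\|_4\le A(\sqrt3\rho)\le3^{N/2}\|g\|_2.$$

Hölder's inequality $\|g\|_2^3\le\|g\|_1\|g\|_4^2$ now gives $\|g\|_1\ge3^{-N}\|g\|_2$.

Let $\varepsilon$ be the maximum of the continuous function $g_+=\max(g,0)$ on the ball $\|\mathbf w\|\le R$. Since $g$ has mean zero, the Cauchy–Schwarz inequality and Fact 3 give

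$$\tfrac12\,3^{-N}\|g\|_2\ \le\ \tfrac12\|g\|_1=\mathbb E[g_+(\mathbf Z)]\ \le\ \varepsilon+e^{-5N/2}\|g\|_2.$$

We have $e^{-5N/2}\le12^{-N}\le3^{-N}/4$. Therefore

$$\varepsilon\ \ge\ \tfrac14\,3^{-N}\|g\|_2\ \ge\ \frac\sigma4\Big(\frac{\delta}{3R}\Big)^N.$$

Let $\mathbf w$ attain the maximum and put $\mathbf v=\rho\mathbf w$. Then $G^{\rho,\mathbf v,\mathbf 0}$ is a $\delta$-deviation with gain $\varepsilon$. The stated bound follows from $3R\le3\sqrt k+10\sqrt N$.

For optimality of the exponent, take the Hermite polynomial $h(\mathbf z)=\mathrm{He}_n(z_1)$, for which $N=n$. The gain of $G^{\rho,\mathbf v,\mathbf 0}$ is $\rho^n\mathrm{He}_n(v_1/\rho)$. This is a homogeneous polynomial of degree $n$ in $(\rho,v_1)$, so it is $O(\delta^n)$. ∎

### A.4 Proof of Theorem 4

If $\mathbf Z$ is Gaussian, write it as an affine image of a standard Gaussian vector. As functions of that vector, the generators satisfy Assumption 1, so Theorem 1 applies. From now on, suppose $\mathbf Z$ is not Gaussian.

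**Lemma 2.** *There is a real linear combination $h$ of finitely many functions $\cos\langle\mathbf s,\cdot\rangle$ and $\sin\langle\mathbf s,\cdot\rangle$, with $\mathbf s\in\mathbb R^d$, such that*

$$\mathbb E[\nabla h(\mathbf Z)]=\mathbf 0,\qquad \mathbb E[\nabla^2h(\mathbf Z)]\prec0,\qquad \mathbb E\langle\mathbf Z,\nabla h(\mathbf Z)\rangle>0.$$

*Proof.* As $h$ ranges over the combinations with $\mathbb E\nabla h=\mathbf 0$, the pairs $(\mathbb E\langle\mathbf Z,\nabla h\rangle,\ \mathbb E\nabla^2h)$ form a linear subspace of $\mathbb R\times\mathrm{Sym}_d$. Suppose this subspace misses the open convex cone $\{(\alpha,B):\alpha>0,\ B\prec0\}$.

By separation, there are $\lambda\ge0$ and $\Lambda\succeq0$, not both zero, such that the functional $\lambda\alpha-\operatorname{tr}(\Lambda B)$ vanishes on the subspace. A linear functional of $h$ that vanishes on the kernel of $h\mapsto\mathbb E\nabla h$ factors through that map. So there is $\mathbf m\in\mathbb R^d$ such that, for all combinations $h$,

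$$\lambda\,\mathbb E\langle\mathbf Z,\nabla h\rangle-\mathbb E\operatorname{tr}(\Lambda\nabla^2h)=\langle\mathbf m,\mathbb E\nabla h\rangle.$$

By linearity we may take $h=e^{i\langle\mathbf s,\cdot\rangle}$. The characteristic function $\chi$ of $\mathbf Z$ then satisfies

$$\lambda\,\mathbf s^T\nabla\chi(\mathbf s)=\big(i\,\mathbf m^T\mathbf s-\mathbf s^T\Lambda\mathbf s\big)\chi(\mathbf s).$$

Since $\chi\ne0$ near the origin, $\lambda=0$ would force $\Lambda=0$. We may therefore normalize $\lambda=1$. Solving the equation along rays gives $\chi(\mathbf s)=\exp(i\,\mathbf m^T\mathbf s-\frac12\mathbf s^T\Lambda\mathbf s)$. This makes $\mathbf Z$ Gaussian, a contradiction. ∎

Take this $h$, and put $F(a,\mathbf u)=\mathbb E[h(a\mathbf Z+\mathbf u)]$. The function $F$ is $C^2$, and $\partial_aF>0$ near $(1,\mathbf 0)$. Also, $F(1,\cdot)$ has zero gradient and a negative definite Hessian at $\mathbf 0$. Hence

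$$F(a,\mathbf u)\le F(1,\mathbf u)\le F(1,\mathbf 0)\quad\text{for all }(a,\mathbf u)\text{ near }(1,\mathbf 0)\text{ with }a\le1.\tag{A.8}$$

Let $Q$ be the distribution of $\mathbf Z$. For small $\epsilon>0$, we construct data $P_\epsilon$ and a discriminator that is optimal against $G_{1,\mathbf 0}$, has positive value, and has score $\epsilon h$ plus a constant.

**Construction for $f$-GANs.** With $\beta$ as in A.2, set $r=\beta^{-1}(\kappa+\epsilon h)$, where $|\kappa-\beta(1)|\le\epsilon\sup|h|$. This is well defined for small $\epsilon$, and $r\to1$ uniformly as $\epsilon\to0$. At the two extreme values of $\kappa$ we have $r\le1$ and $r\ge1$, respectively. Some intermediate $\kappa$ therefore gives $\mathbb E_Q[r]=1$.

Let $dP_\epsilon=r\,dQ$ and $D=f'(r)$. Then $S_D=\kappa+\epsilon h$. By the Fenchel–Young inequality, $D$ is optimal and its value is $\mathbb E_Q[f(r)]$. This value is positive by Jensen's inequality, since $f$ is strictly convex and $r$ is not $Q$-almost surely constant.

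**Construction for the W2GAN.** For small $\epsilon$, the function $\frac12\|\mathbf y\|^2+\epsilon h(\mathbf y)$ is strongly convex. Its gradient $T(\mathbf y)=\mathbf y+\epsilon\nabla h(\mathbf y)$ is then a diffeomorphism of $\mathbb R^d$. Let $P_\epsilon$ be the distribution of $T(\mathbf Z)$, and let

$$D(\mathbf x)=\min_{\mathbf y}\ \epsilon h(\mathbf y)+\tfrac12\|\mathbf x-\mathbf y\|^2.$$

The minimum is attained at $\mathbf y=T^{-1}(\mathbf x)$, which gives $D^c=\epsilon h$. The value of $D$ is $\frac12\mathbb E\|T(\mathbf Z)-\mathbf Z\|^2>0$. This is the cost of a coupling, so $D$ is optimal by (4.1).

**Non-realizability.** In both constructions $P_\epsilon$ has a positive density, and (A.8) shows that $((1,\mathbf 0),D)$ is a local Nash equilibrium. Since $D\le S_D$ and the value is positive,

$$\mathbb E_{P_\epsilon}[h]>\mathbb E_Q[h].\tag{A.9}$$

Suppose that, along a sequence $\epsilon\to0$, $P_\epsilon$ is the distribution of $a_\epsilon\mathbf Z+\mathbf u_\epsilon$ with $a_\epsilon\in[0,1]$. The mean and covariance of $P_\epsilon$ converge to those of $Q$, so $(a_\epsilon,\mathbf u_\epsilon)\to(1,\mathbf 0)$. Then (A.9) contradicts (A.8). Thus $P_\epsilon$ is non-realizable for all sufficiently small $\epsilon$. ∎

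### A.5 Proof of Proposition 1

**Proof of (i).** Take the generators $G(z)=(w_1z+u_1,\ w_2z+u_2)$ with $w_1^2+w_2^2\le1$. Let $I=[2,3]$, and let $P$ be the distribution of $(Z,\mathbf 1_I(Z))$. It is not Gaussian, so it is non-realizable. Define

$$G_0(z)=(z,0),\qquad D(\mathbf x)=\max\big\{-|x_2|,\ 1-\operatorname{dist}(\mathbf x,I\times\{1\})\big\}.$$

The function $D$ is 1-Lipschitz. It equals $0$ on the horizontal axis and $1$ on $I\times\{1\}$. Hence $V(G_0,D)=\gamma(I)$. This is also the cost of the coupling through $Z$, so $D$ is optimal against $G_0$.

We always have $D(\mathbf y)\le|y_2|$. If $\operatorname{dist}(y_1,I)^2\ge4|y_2|$, then $\operatorname{dist}(\mathbf y,I\times\{1\})\ge1+|y_2|$, and so $D(\mathbf y)=-|y_2|$.

For a generator $G$, put $\mathbf Y=G(Z)$, $s=(w_2^2+u_2^2)^{1/2}$ and $E=\{\operatorname{dist}(Y_1,I)^2<4|Y_2|\}$. We have $\mathbb E[Y_2^2]=s^2$ and

$$\mathbb E|Y_2|\ge\max\big\{|u_2|,\ \sqrt{2/\pi}\,|w_2|\big\}\ge s/2.$$

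By the Cauchy–Schwarz inequality,

$$\mathbb E[D(\mathbf Y)]\le-\mathbb E|Y_2|+2\,\mathbb E\big[|Y_2|\mathbf 1_E\big]\le s\Big(2\sqrt{\Pr(E)}-\frac12\Big).$$

As the parameters tend to those of $G_0$, the indicator $\mathbf 1_E$ tends to zero on $\{Z\notin I\}$. Hence $\limsup\Pr(E)\le\gamma(I)<1/16$. It follows that $\mathbb E[D(\mathbf Y)]\le0=\mathbb E[D(G_0(Z))]$ near $G_0$, so the pair is a local Nash equilibrium.

**Proof of (ii).** This is the perfect discriminator of [22]. Let $P$ be uniform on $\{0,1\}$, let $G(z)=wz+u$, and let $C=\mathbf 1_{\{0,1\}}$. For every $w\ne0$, the vanilla objective equals $0$, its largest possible value. Each such generator therefore forms a local Nash equilibrium with $C$, although $P$ is non-realizable.

**Proof of (iii).** Let $G(z)=(wz+u,0)$, and let $P$ be the distribution of $(Z,1)$, which is non-realizable. Take $D(\mathbf x)=x_2$, so that $D^c(\mathbf y)=y_2+\frac12$. Then $V(G,D)=\frac12$ for every generator. At $(w,u)=(1,0)$ this equals the cost of the coupling through $Z$, so $D$ is optimal there and the pair is a Nash equilibrium. ∎
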